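# Inference in high-dimensional linear regression with split regressors: how much of the design must be shared?

Claude

*Autonomous unpublished manuscript*

## Abstract

The bias-corrected estimators of Boot and Nibbering (2017) combine each regressor with a summary of all the others, and the size of this summary does not grow with the number of regressors $p$. We show how far any method of this kind can go. The design is Gaussian with an unknown, well-conditioned covariance matrix, the parameter vector is bounded and $s$-sparse, and the regressors are divided equally between two machines. Suppose that $p/n\to\infty$ and $\sqrt{\log p}\ll s\ll\sqrt n/\log p$. Then uniformly valid intervals of length $O(n^{-1/2})$ for all coefficients require the exchange of order $ps^2$ bits, in any number of rounds, and order $ps^2\log^2p$ bits suffice. Near the upper sparsity limit, this is the size of the whole regressor matrix up to logarithms. We also determine the minimax length up to constants when both machines may send order $n\log p$ bits and one of them is limited to $p^{1-\eta}/s^2$ bits, for a fixed $\eta>0$.

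**Keywords:** high-dimensional regression, confidence intervals, Moore-Penrose pseudoinverse, communication complexity, minimax lower bound

## 1 Introduction

Data sets with very many variables are often stored and processed by column. Genotypes are read in blocks of markers, and economic indicators for the same units are held by different agencies. A method is convenient for such data if each block of variables needs to know only a little about the other blocks.

Confidence intervals in a regression with $p$ variables and $n<p$ observations are usually built by correcting the lasso with an approximate inverse of the regressor matrix $X$ (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). With $s$ nonzero coefficients and an unknown covariance matrix, the optimal length is of order $n^{-1/2}+s\log p/n$, provided that $s\lesssim n/\log p$ and $s\le p^\gamma$ for some $\gamma<1/2$ (Cai and Guo, 2017). The standard approximate inverses compare each regressor with every other one.

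Boot and Nibbering (2017) instead use a scaled Moore-Penrose pseudoinverse, or a regularized version of it. Their estimate of a coefficient involves the remaining regressors only through $XX'$ and the initial fitted values. Both are sums over columns, so two machines holding different regressors need to exchange about $n^2$ numbers, however large $p$ is. We ask what can be achieved when $XX'$ is replaced by the best possible exchange of information.

Our main result is that root-$n$ inference on the full parameter vector needs order $s^2$ bits for every regressor. It holds for Gaussian designs with eigenvalues bounded away from zero and infinity, when $p/n\to\infty$ and $\log p\ll s^2\ll n$. The machines may interact without restriction on rounds or computation. Conversely, for bounded coefficients and $s=o(\sqrt n/\log p)$, order $s^2\log^2p$ bits per regressor are enough.

The logarithmic gap disappears when one machine sends only a summary. Suppose it sends at most $p^{1-\eta}/s^2$ bits, the other sends $b\le n$ bits per regressor, and both may send order $n\log p$ bits. For $s\geq2$ and $s\log p\le n$, the minimax length is then of order

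$$\frac1{\sqrt n}+\frac{s\log p}{\sqrt{n\max(b,\;s\log p)}}. \tag{1}$$

The usual sparsity condition $s\lesssim\sqrt n/\log p$ thus becomes $s\lesssim\sqrt b/\log p$. These bounds conflict with the guarantees that Boot and Nibbering (2017) state for correlated regressors. Section 3.5 locates the step at which their argument fails.

The closest earlier lower bounds concern correlations. Hadar et al. (2019) show that two interacting parties need order $r^{-2}$ bits to detect a correlation $r$. Sahasranand and Tyagi (2021) treat a vector of correlations, and Rahmani et al. (2025) and Tan and Han (2026) treat dense and sparse covariance matrices. These results do not imply ours, because a valid interval need not come with an estimate of the covariance matrix.

For regression with split columns, Wang et al. (2016) propose an estimator based on $XX'$. A recent preprint (arXiv:2612.12417) finds, for a range of parameters, that order $Dn\log n$ bits is optimal for lasso estimation on $D$ machines. Our bound for inference grows linearly in $p$ already for two machines. Splitting the observations is a different problem, studied by Lee et al. (2017) and Braverman et al. (2016). We know of no earlier lower bound on interval length under split columns that exceeds the centralized one.

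Several ideas in the proofs are borrowed. Lemma 1 is a version of the inequalities of Chakrabarti and Regev (2012) and Hadar et al. (2019) that covers many directions at once and allows the machines to be correlated from the start. Theorem 2 uses an alternative modeled on Cai and Guo (2017), hypercontractivity as in Sahasranand and Tyagi (2021), and a sampling argument in the spirit of Klartag and Regev (2011). Its asymmetric budgets resemble those of Andoni et al. (2006) for nearest neighbor search. Our approximate inverse is related to the truncation iteration of Lyubarskii and Vershynin (2010).

Section 2 sets up the problem, Section 3 states the results, and Section 4 concludes. The appendices contain the proofs.

**Notation** We write $\|\cdot\|_q$ for vector norms and $\|\cdot\|_0$ for the number of nonzero entries. For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the spectral, Frobenius and entrywise maximum norms, and $\circ$ is the entrywise product. The $j$-th unit vector is $e_j$. Soft thresholding is $S_\lambda(u)_l=\operatorname{sign}(u_l)(|u_l|-\lambda)_+$. KL, TV, MI and $H$ denote Kullback-Leibler divergence, total variation distance, mutual information and entropy, with natural logarithms. Positive constants $c,C,C_0,\dots$ depend only on the bound $\kappa$ in Assumption A2.

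## 2 High-dimensional linear regression with split regressors

The data follow

$$y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n), \tag{2}$$

where $X$ is $n\times p$ with columns $x_j$ and is independent of $\varepsilon$. We take $p=2m$ and write $X=(X_1,X_2)$, with $m$ columns in each block.

### 2.1 Approximate inverse and bias correction

Given a $p\times n$ matrix $M$ and an initial estimator, the corrected estimator is

$$\hat\beta^c=\hat\beta^{\rm init}+M(y-X\hat\beta^{\rm init}). \tag{3}$$

It satisfies

$$\sqrt n(\hat\beta^c-\beta)=\sqrt nM\varepsilon+\sqrt n(MX-I_p)(\beta-\hat\beta^{\rm init}). \tag{4}$$

In the three proposals of Boot and Nibbering (2017), row $j$ of $M$ is $x_j'\Psi/(x_j'\Psi x_j)$ for a matrix $\Psi$ that depends only on $XX'$. The pseudoinverse corresponds to $\Psi=(XX')^{-1}$.

### 2.2 Protocols

Machine $i$ holds $X_i$. Both machines see $y$ and a random seed $\omega$ that is independent of the data. They send bits one at a time. The earlier bits and $(y,\omega)$ determine who sends next and when the exchange stops. Each bit is a measurable function of these and of the sender's regressors. Machine $i$ sends at most $B_i$ bits, and we put

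$$b=B_1/m.$$

The sequence of bits is the transcript $\Pi$. Each coefficient $\beta_j$ is assigned in advance to either machine, which reports an interval $CI_j$ based on everything it has seen. The intervals need not be derived from (3).

For fixed $(y,\omega)$, each bit restricts only the sender's data. Hence every set $\{X:\Pi=\pi\}$ is a *rectangle* $\{X_1\in\mathcal A,\ X_2\in\mathcal B\}$.

An algorithm that makes $P$ passes over the columns with $S$ bits of memory, and writes each interval at a predetermined point, is a protocol with $B_1+B_2\le2PS$. Our lower bounds therefore also apply to such algorithms.

### 2.3 Choosing the approximate inverse $M$

For the upper bound we divide the rows into three parts. The first gives $\hat\beta^{\rm init}$. Machine 1 sends a coarsely rounded copy of the second part, which has order $b$ rows. From disjoint batches of these rows, machine 2 forms unbiased estimates $\hat\Sigma_0,\dots,\hat\Sigma_T$ of the covariance matrix. For every $j$ it computes

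$$v_{j,0}=e_j,\qquad v_{j,t}=S_{\tau_t}\big((I_p-\hat\Sigma_t/\kappa)v_{j,t-1}\big),\qquad w_j=\frac1\kappa\sum_{t=0}^{T-1}v_{j,t}. \tag{5}$$

This is a Neumann series for the inverse covariance matrix in which each term is thresholded.

Let $X_*$ contain the $n_*$ rows of the third part. Row $j$ of $M$ equals $(X_*w_j)'/n_*$ on these rows and zero elsewhere. Appendices B.4 and B.5 give the batch sizes and thresholds. The construction treats $s$ and $\kappa$ as known.

## 3 Theoretical results

### 3.1 Assumptions

**A1.** *$\|\beta\|_0\le s$, $\|\beta\|_2\le1$ and $0<\sigma\le1$.*

**A2.** *The rows of $X$ are independent $N(0,\Sigma)$ vectors. The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$ for a fixed $\kappa>1$.*

These are the Gaussian designs with independent rows in the class of Boot and Nibbering (2017). Lower bounds under A1 and A2 carry over to any larger class.

A protocol is *valid* if $P(\beta_j\in CI_j)\ge0.95$ for every $j$ and every $(\beta,\Sigma,\sigma)$ satisfying A1 and A2. The minimax length is

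$$\mathcal L(B_1,B_2)=\inf_{\text{valid protocols}}\ \sup_{(\beta,\Sigma,\sigma)}\ \frac1p\sum_{j=1}^pE|CI_j|.$$

### 3.2 A lower bound under unrestricted interaction

For an $m\times m$ matrix $\Gamma$ with $\|\Gamma\|_2\le1/2$, define

$$\Sigma(\Gamma)=\begin{pmatrix}I_m&\Gamma'\\ \Gamma&I_m\end{pmatrix}.$$

For other $\Gamma$, set $\Sigma(\Gamma)=I_p$. Column $\gamma_j$ of $\Gamma$ holds the correlations of $x_j$ with the regressors on machine 2. Neither machine can learn about $\Gamma$ from its own regressors.

The first lemma shows that a short transcript cannot be sensitive to many columns of $\Gamma$ at once.

**Lemma 1.** *Let $\Gamma$ and $D=(\delta_1,\dots,\delta_m)$ be $m\times m$ matrices of spectral norm at most $1/4$. Let $\Pi$ be a function of $X$ with at most $2^B$ values whose level sets are rectangles. Denote by $P_0$ its law when the rows of $X$ are independent $N(0,\Sigma(\Gamma))$, and by $P_j$ its law when $\Gamma$ is replaced by $\Gamma+\delta_je_j'$. Then*

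$$\sum_{j=1}^m{\rm KL}(P_0\|P_j)\le8\|D\|_2^2\,B .$$

The proof is in Appendix B.1.

The link with regression is, informally, as follows. Let $z=X'y/\|y\|_2$, with blocks $z_{(1)}$ and $z_{(2)}$. For small $\Gamma$, the information about $\sqrt n\beta_j$ lies in $z_j-\gamma_j'z_{(2)}$. If $\gamma_j$ has order $s^2$ nonzero entries, then $s$ small coefficients can shift $\gamma_j'z_{(2)}$ by a large constant while hardly changing the law of $z$. To notice the shift, the machines must detect a correlation of order $1/s$ between $x_j$ and one combination of the columns of $X_2$. This costs order $s^2$ bits. The $m$ combinations share one direction, which is uninformative when $n\ll p$. Once it is removed, Lemma 1 shows that the costs add up.

**Theorem 1.** *Suppose that $p/n\to\infty$, $\log p=o(s^2)$ and $s^2=o(n)$. If $B_1+B_2=o(ps^2)$, then*

$$\sqrt n\,\mathcal L(B_1,B_2)\to\infty .$$

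The proof is in Appendix B.2. The theorem holds however close $\kappa$ is to one.

### 3.3 A lower bound when one machine sends a summary

When machine 2 sends far fewer than $p$ bits, we obtain a quantitative bound. It applies even when the regressors happen to be independent.

**Theorem 2.** *Let $s\ge2$, $B_2\ge1$ and $L=\log\{p/(s^2B_2)\}$. Suppose that $L\ge17$ and $sL\le n$. At $(\beta,\Sigma,\sigma)=(0,I_p,1)$, every valid protocol satisfies*

$$\frac1p\sum_{j=1}^pE|CI_j|\ \ge\ c\left(\frac1{\sqrt n}+\frac{sL}{\sqrt{n\max(b,\,sL)}}\right).$$

The proof is in Appendix B.3. It uses only covariance matrices that differ from $I_p$ on $s$ coordinates. The bound therefore persists if the rows of $\Sigma^{-1}$ are known to be $s$-sparse.

### 3.4 Asymptotic unbiasedness and normality

Throughout this subsection A1 and A2 hold and $n\le p$. We bound the two factors of the bias in (4) separately.

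**Lemma 2.** *With at most $Cn\log p$ bits in each direction, the machines can compute their own blocks of an estimator such that, with probability at least $1-C/p$,*

$$\|\hat\beta^{\rm init}-\beta\|_2\le C\sqrt{s\log p/n},\qquad \|\hat\beta^{\rm init}-\beta\|_1\le Cs\sqrt{\log p/n}.$$

**Lemma 3.** *Let $C_0\log p\le b\le n$, with $C_0$ large enough. The vectors $w_j$ in (5) can be computed from $B_1/2$ bits sent by machine 1. With probability at least $1-C/p$,*

$$\|MX-I_p\|_{\max}\le C\sqrt{\log p/b},$$

*and $\Omega=nMM'$ satisfies $c\le\Omega_{jj}\le C$ for all $j$. On the same event, machine 2 has estimates with $\max_j|\hat\Omega_{jj}-\Omega_{jj}|\le C\sqrt{\log p/b}$.*

Together these lemmas give a Gaussian expansion that needs no sparsity of $\Sigma^{-1}$.

**Theorem 3.** *Let $C_0\log p\le b\le n\le p$ and $B_2\ge C_0n\log p$, with $C_0$ large enough. Under A1 and A2, machine 2 can compute an estimator with*

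$$\sqrt n(\hat\beta^c-\beta)=Z+\Delta,\qquad Z\mid X,\omega\sim N(0,\sigma^2\Omega).$$

*Here $\Omega$ is as in Lemma 3, and $\|\Delta\|_\infty\le Cs\log p/\sqrt b$ with probability at least $1-C/p$.*

The proofs are in Appendices B.4 to B.6. The bias is negligible when $s=o(\sqrt b/\log p)$.

### 3.5 Optimal rates and consequences for the pseudoinverse

For large $p$, Lemma 2 gives valid intervals of length $C\sqrt{s\log p/n}$. Theorem 3 gives valid intervals of length $C(1+s\log p/\sqrt b)/\sqrt n$. Taking $b=s^2\log^2p$ in the latter, and applying Theorem 1 along subsequences, proves the following.

**Corollary 1.** *Suppose that $p/n\to\infty$, $\log p=o(s^2)$ and $s=o(\sqrt n/\log p)$. Then $\mathcal L(B_1,B_2)=O(n^{-1/2})$ requires $\liminf\,(B_1+B_2)/(ps^2)>0$. This length is attained with $B_1+B_2=O(ps^2\log^2p)$.*

For example, let $p=n^2$ and $s\asymp\sqrt n/\log^2p$. The machines must exchange order $np/\log^4p$ bits about a matrix with $np$ entries. Estimation at the lasso rate takes only order $n\log p$ bits.

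**Corollary 2.** *Fix $\eta\in(0,1)$. Let $s\ge2$, $s\log p\le n\le p$, $b\le n$, $\min(B_1,B_2)\ge C_0n\log p$ and $B_2\le p^{1-\eta}/s^2$. For large $p$, the length $\mathcal L(B_1,B_2)$ equals (1) up to factors depending only on $\kappa$ and $\eta$.*

The lower bound is Theorem 2 with $\eta\log p\le L\le\log p$. The upper bound uses Theorem 3 if $b\ge C_0s\log p$, and Lemma 2 otherwise.

Now consider any method that exchanges $O(n^2)$ numbers, each to $O(\log p)$ bits. This covers the estimators of Section 2.1 at that precision, with any initial estimator computed within the same budget. If $p\ge n^4$ and $2\le s\le\sqrt n/\log p$, then $L\ge\frac14\log p-O(1)$, and $b\le1$ for large $p$. By Theorem 2, valid intervals from such a method have average expected length at least of order $\sqrt{s\log p/n}$. The initial estimator already achieves this without any bias correction.

The conflict with Boot and Nibbering (2017) can be traced to their Lemma 1, which bounds $\|MX-I_p\|_{\max}$ by order $\sqrt{\log p/n}$ for the pseudoinverse. Take $\Sigma=I_p+(e_1e_2'+e_2e_1')/2$, with $n\to\infty$ and $p/n\to\infty$. Then $\|XX'/p-I_n\|_2\to0$ in probability, so

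$$(MX)_{12}=\frac{x_1'(XX')^{-1}x_2}{x_1'(XX')^{-1}x_1}\to\frac12$$

in probability. Their inequality (68) uses the unconditional law of a Gaussian coordinate after conditioning on another coordinate that is correlated with it. Theorems 1 and 2 show that no other summary of comparable size can restore the claim.

## 4 Conclusion

With an unknown covariance matrix and split regressors, inference on the full parameter vector is much more expensive than estimation. In the range of Corollary 1, root-$n$ intervals cost between $s^2$ and $s^2\log^2p$ bits per regressor. In the range of Corollary 2, the larger order is the right one, and (1) describes the whole tradeoff.

Two questions remain open when both machines send long messages: the exact logarithmic factor, and the optimal length at budgets below the root-$n$ threshold.

## References

Andoni, A., Indyk, P., and Pătraşcu, M. (2006). On the optimality of the dimensionality reduction method. *Proceedings of FOCS*.

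Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability*, 44:2479–2506.

Boot, T. and Nibbering, D. (2017). Inference in high-dimensional linear regression models. Tinbergen Institute Discussion Paper 2017-032/III.

Braverman, M., Garg, A., Ma, T., Nguyen, H. L., and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *Proceedings of STOC*.

Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. *Communications on Pure and Applied Mathematics*, 44:375–417.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *Annals of Statistics*, 45:615–646.

Chakrabarti, A. and Regev, O. (2012). An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM Journal on Computing*, 41:1299–1317.

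Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Zeitschrift für Angewandte Mathematik und Mechanik*, 21:364–379.

Hadar, U., Liu, J., Polyanskiy, Y., and Shayevitz, O. (2019). Communication complexity of estimating correlations. *Proceedings of STOC*.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research*, 15:2869–2909.

Klartag, B. and Regev, O. (2011). Quantum one-way communication can be exponentially stronger than classical communication. *Proceedings of STOC*.

Lee, J. D., Liu, Q., Sun, Y., and Taylor, J. E. (2017). Communication-efficient sparse regression. *Journal of Machine Learning Research*, 18(5):1–30.

Lyubarskii, Y. and Vershynin, R. (2010). Uncertainty principles and vector quantization. *IEEE Transactions on Information Theory*, 56:3491–3501.

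Nelson, E. (1973). The free Markoff field. *Journal of Functional Analysis*, 12:211–227.

Rahmani, M. R., Yassaee, M. H., and Aref, M. R. (2025). Fundamental limits of distributed covariance matrix estimation via a conditional strong data processing inequality. arXiv:2507.16953.

Sahasranand, K. R. and Tyagi, H. (2021). Communication complexity of distributed high dimensional correlation testing. *IEEE Transactions on Information Theory*, 67. arXiv:2005.10571.

*Scalable estimation and inference for feature-distributed high-dimensional data* (2026). arXiv:2612.12417.

Schuchman, L. (1964). Dither signals and their effect on quantization noise. *IEEE Transactions on Communication Technology*, 12:162–165.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6:587–600.

Tan, J. Y. and Han, G. (2026). Information-theoretic bounds for sparse covariance estimation in the vertical-split distributed model. arXiv:2606.07124.

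van de Geer, S., Bühlmann, P., Ritov, Y., and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Annals of Statistics*, 42:1166–1202.

Vershynin, R. (2010). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

Wang, X., Dunson, D., and Leng, C. (2016). DECOrrelated feature space partitioning for distributed sparse regression. arXiv:1602.02575.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society B*, 76:217–242.

## A Preliminary lemmas

### A.1 Concentration bounds

**Lemma 4** (Vershynin, 2010, Proposition 5.16). *Let $(U_i,V_i)$, $i\le N$, be independent copies of a pair with subgaussian norms at most $K_1$ and $K_2$. If $N\ge\log p$, then with probability at least $1-2p^{-5}$,*

$$\Big|N^{-1}\sum_iU_iV_i-EU_1V_1\Big|\le CK_1K_2\sqrt{\log p/N}.$$

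We combine this with an elementary property of soft thresholding. If $\|\hat u-u\|_\infty\le\lambda$, then for every $l$,

$$|S_\lambda(\hat u)_l|\le|u_l|,\qquad|S_\lambda(\hat u)_l-u_l|\le2\lambda. \tag{6}$$

**Lemma 5** (Bandeira and van Handel, 2016, Theorem 3.1). *Let $G$ be a fixed $m\times m$ zero-one matrix with row and column sums at most $k$. If $g$ has independent standard normal entries, then $E\|G\circ g\|_2\le C(\sqrt k+\sqrt{\log m})$.*

### A.2 Properties of Gaussian distributions

Let $\phi$ be the standard Gaussian measure, in any dimension. Put $T_tf(x)=Ef(tx+\sqrt{1-t^2}\,g)$ with $g\sim\phi$. Norms of functions are taken with respect to $\phi$.

**Lemma 6.**

(a) (Talagrand, 1996; Brenier, 1991.) *If $\phi(\mathcal A)>0$, there is a measurable map $U$ such that, for $\xi\sim\phi$, the vector $\xi+U(\xi)$ has law $\phi(\cdot\mid\mathcal A)$ and $E\|U(\xi)\|_2^2\le2\log\{1/\phi(\mathcal A)\}$.*

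(b) (Gebelein, 1941, in its vector form.) *Let $\xi$ and $\zeta$ be jointly Gaussian and each standard, with a cross-covariance matrix of spectral norm $r$. Then square integrable functions of $\xi$ and of $\zeta$ have correlation at most $r$ in absolute value.*

(c) (Nelson, 1973.) *For $0\le t\le1$, $\|T_tf\|_4\le\|f\|_{1+3t^2}$.*

(d) *If $\Sigma$ and $\tilde\Sigma$ have eigenvalues in $[1/2,3/2]$, then*

$${\rm KL}\big(N(\mu,\Sigma)\|N(\tilde\mu,\tilde\Sigma)\big)\le C\big(\|\mu-\tilde\mu\|_2^2+\|\Sigma-\tilde\Sigma\|_F^2\big).$$

Part (d) follows from the formula for the Gaussian divergence. We pass from KL to TV by Pinsker's inequality.

**Lemma 7.** *Let $\Lambda\ge0$, $0\le f\le e^\Lambda$, $\int f\,d\phi\le1$ and $0\le r<1$. Let $h\,d\phi$ be the translate of the measure $T_rf\,d\phi$ by a vector $\mu$. For $0\le t\le1$,*

$$\int h\,T_th\,d\phi\le\exp\big\{t\big(6r^2\Lambda+\tfrac32\|\mu\|_2^2\big)\big\}.$$

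Proof: The left side is $\|T_{\sqrt t}h\|_2^2$. The measure $T_{\sqrt t}h\,d\phi$ is the translate of $h_1\,d\phi$ by $\nu$, where $h_1=T_{r\sqrt t}f$ and $\nu=\sqrt t\mu$. A change of variables and the Cauchy-Schwarz inequality give

$$\|T_{\sqrt t}h\|_2^2=\int h_1(x)^2e^{\nu'x+\|\nu\|_2^2/2}\,d\phi(x)\le\|h_1\|_4^2\,e^{3\|\nu\|_2^2/2}.$$

Since $\int f^{1+\delta}d\phi\le e^{\delta\Lambda}$ for $\delta\ge0$, Lemma 6(c) yields $\|h_1\|_4\le e^{3tr^2\Lambda}$. ■

## B Proofs

### B.1 Proof of Lemma 1

**Separating independent noise** Write $2\delta_j=r_ju_j$, with $r_j\geq0$ and $\|u_j\|_2=1$. Then $r_j\le\bar r:=2\|D\|_2\le1/2$.

Let $Q$ be the law of two independent standard Gaussian $n\times m$ matrices $(\xi,\zeta)$. Let $Q_j$ have the same marginals and independent rows, with cross-covariance $r_ju_je_j'$ between a row of $\zeta$ and the same row of $\xi$. With $\xi_j=\xi e_j$ and $\zeta_j=\zeta u_j$,

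$$\ell_j:=\log\frac{dQ_j}{dQ}=\text{const}+\frac{2r_j\xi_j'\zeta_j-r_j^2\|\xi_j\|_2^2-r_j^2\|\zeta_j\|_2^2}{2(1-r_j^2)}.$$

Let $W$ be independent of $(\xi,\zeta)$, with independent $N(0,\Sigma(\Gamma)-I_p/2)$ rows, and put $X=W+(\xi,\zeta)/\sqrt2$. The rows of $X$ have covariance $\Sigma(\Gamma)$ under $Q$ and $\Sigma(\Gamma+\delta_je_j')$ under $Q_j$. By convexity of KL, it suffices to prove the bound given $W$. The level sets of $\Pi$ then partition the space of $(\xi,\zeta)$ into at most $2^B$ rectangles.

**One rectangle** Let $R=\mathcal A\times\mathcal B$ with $Q(R)>0$. Take the maps $U=U(\xi)$ and $V=V(\zeta)$ of Lemma 6(a) for $\mathcal A$ and $\mathcal B$. The map $(\xi,\zeta)\mapsto(\xi+U,\zeta+V)$ sends $Q$ to $Q(\cdot\mid R)$, and

$$E\|U\|_F^2+E\|V\|_F^2\le2\log\{1/Q(R)\}. \tag{7}$$

Let $\mu_j$ be the image of $Q_j$ under the same map. It is concentrated on $R$. By data processing, ${\rm KL}(\mu_j\|Q(\cdot\mid R))\le{\rm KL}(Q_j\|Q)=E_{Q_j}\ell_j$. Therefore

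$$\log\frac1{Q_j(R)}\le{\rm KL}(\mu_j\|Q_j)={\rm KL}(\mu_j\|Q)-E_{\mu_j}\ell_j\le\log\frac1{Q(R)}+E_{Q_j}\ell_j-E_{\mu_j}\ell_j .$$

Put $U_j=Ue_j$ and $V_j=Vu_j$. Under $Q_j$ we have $E[\zeta_j\mid\xi]=r_j\xi_j$ and $E[\xi_j\mid\zeta]=r_j\zeta_j$. The terms of $E_{\mu_j}\ell_j-E_{Q_j}\ell_j$ that are linear in $(U_j,V_j)$ therefore cancel. This leaves

$$(1-r_j^2)\log\frac{Q_j(R)}{Q(R)}\ge r_jE_{Q_j}[U_j'V_j]-\frac{r_j^2}2\big(E\|U_j\|_2^2+E\|V_j\|_2^2\big).$$

Expectations without a subscript involve only one of $\xi$ and $\zeta$, so they agree under $Q$ and $Q_j$. Lemma 6(b), applied to each coordinate, gives

$$E_{Q_j}[U_j'V_j]\ge(EU_j)'(EV_j)-\frac{r_j}2\big(E\|U_j\|_2^2+E\|V_j\|_2^2\big).$$

Since $Q(\cdot\mid R)$ is a product measure, $(EU_j)'(EV_j)=E_Q[\xi_j'\zeta_j\mid R]$. Furthermore,

$$\sum_jr_j^2\|U_j\|_2^2\le\bar r^2\|U\|_F^2,\qquad\sum_jr_j^2\|V_j\|_2^2=4\|VD\|_F^2\le\bar r^2\|V\|_F^2.$$

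Summing over $j$ and using (7), we obtain

$$\sum_j(1-r_j^2)\log\frac{Q(R)}{Q_j(R)}\le2\bar r^2\log\frac1{Q(R)}-\sum_jr_jE_Q[\xi_j'\zeta_j\mid R].$$

**Averaging** Multiply by $Q(R)$ and sum over the partition. The last term vanishes because $E_Q[\xi_j'\zeta_j]=0$. The first term on the right becomes at most $2\bar r^2B\log2$. Since $1-r_j^2\ge3/4$ and $\frac{32}3\log2<8$, the lemma follows. ■

### B.2 Proof of Theorem 1

Fix $K\ge1$ and $\epsilon\in(0,1/2)$. Constants $C$ depend on neither. Limits are taken with $K$ and $\epsilon$ fixed, and are uniform over $j$ and over protocols. Define

$$\rho=\epsilon/K,\qquad a=\rho^2,\qquad d=\Big(\frac{sa^2}{2\epsilon}\Big)^2,\qquad q=\frac s{2d},\qquad\tau=qa .$$

Then $d$ is of order $s^2$, $q\to0$, and eventually $\log p\le d\le m$. Also,

$$\rho\tau\sqrt d=K,\qquad d\tau^2a^2=\epsilon^2. \tag{8}$$

**The priors** For $l,j\le m$, take independent variables $G_{lj}\sim{\rm Bernoulli}(d/m)$, $g_{lj}\sim N(0,1)$ and $\chi_l\sim{\rm Bernoulli}(q)$. Put

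$$\Gamma=\rho\,(G\circ g)/\sqrt d,\qquad\Sigma=\Sigma(\Gamma).$$

By the binomial moment generating function, the largest row or column sum of $G$ has mean at most $\log(2m)+2d$. Lemma 5 gives $E\|G\circ g\|_2\le C\sqrt d$. Gaussian symmetrization gives $E\|G-EG\|_2\le\sqrt{2\pi}\,E\|G\circ g\|_2$. By Markov's inequality, the event

$$\mathcal E=\big\{\|\Gamma\|_2\le\min(1/4,\,1-1/\kappa),\ \ \|G-EG\|_2\le\sqrt d/\epsilon\big\}$$

has probability at least $1-C\epsilon$. On $\mathcal E$, Assumption A2 holds.

The null prior is $(\beta,\Sigma,\sigma)=(0,\Sigma,1)$. For $j\le m$, the $j$-th alternative has the same $\Sigma$ and

$$\theta_l=a\chi_lG_{lj}g_{lj},\qquad h=\binom{-Ke_j}{\theta},\qquad\beta=\frac h{\sqrt n},\qquad\sigma^2=1-\frac\nu n,$$

where $\nu=h'\Sigma h$. Since $E\|\theta\|_2^2=a^2s/2$, we have $\nu=O_p(s)$. On the negligible event $\nu>n/2$ we set $\sigma=1$ instead. The count $\|\theta\|_0$ is binomial with mean $s/2\to\infty$. Thus A1 holds with probability tending to one.

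**Reduction to the vector $z$** Given a pair $(\Gamma,z)$ with $z\in\mathbb R^p$, generate data as follows. Draw $y\sim N(0,I_n)$ and, independently, a matrix $X^0$ with independent $N(0,\Sigma(\Gamma))$ rows. Set

$$X=\Big(I_n-\frac{yy'}{\|y\|_2^2}\Big)X^0+\frac{yz'}{\|y\|_2}. \tag{9}$$

If $z\sim N(\Sigma h,\Sigma)$, the rows of (9) are, given $y$, independent $N(y_i\Sigma h/\|y\|_2,\Sigma)$ vectors. In particular, the law $\mu_0$ of $(\Gamma,z)$ with $z\mid\Gamma\sim N(0,\Sigma)$ generates exactly the null data.

Let $\mu_j^{\rm alt}$ be the law of $(\Gamma,z)$ when $z\mid\Gamma,h\sim N(\Sigma h,\Sigma)$. Under the actual $j$-th alternative, $y\sim N(0,I_n)$, and the rows of $X$ given $y$ are independent $N(y_i\Sigma\beta,\ \Sigma-\Sigma\beta\beta'\Sigma)$. Given $(\Gamma,h)$ with $\nu\le n/2$, the divergence of this law from the one generated by (9) is

$$\frac n2\Big\{-\frac\nu n-\log\Big(1-\frac\nu n\Big)\Big\}+\frac\nu2E\Big(\frac{\|y\|_2}{\sqrt n}-1\Big)^2\le\frac{\nu^2+\nu}n .$$

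This tends to zero in probability because $s^2=o(n)$. Hence $\mu_j^{\rm alt}$ generates the alternative data up to $o(1)$ in total variation.

**The alternative resembles a small change of $\Gamma$** Let $\psi(x)=x\,1\{|x|\le1/a\}$, applied entrywise, and put

$$\delta_j=\frac Kd\,(Ge_j)\circ\psi(z_{(2)}).$$

Let $\mu_j$ be the law of $(\Gamma+\delta_je_j',z)$ when $(\Gamma,z)\sim\mu_0$. We claim that

$${\rm TV}(\mu_j,\mu_j^{\rm alt})\le C\epsilon+o(1). \tag{10}$$

Let $\Gamma^-$ be $\Gamma$ with its column $\gamma_j$ set to zero, and let $\Sigma^-=\Sigma(\Gamma^-)$. On $\mathcal E$,

$$\|\Sigma-\Sigma^-\|_F=\sqrt2\|\gamma_j\|_2,\qquad\Sigma h=\Sigma^-\binom0\theta+\binom{(\gamma_j'\theta-K)e_j}{-K\gamma_j}.$$

We have $KE\|\gamma_j\|_2\le K\rho=\epsilon$. By (8), $\gamma_j'\theta$ has mean $K$, and its variance is at most $3\rho^2a^2q\to0$. Lemma 6(d) now permits two replacements, at a total variation cost of $C\epsilon+o(1)$:

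- in the definition of $\mu_j$, draw $z$ from $N(0,\Sigma^-)$;
- in the definition of $\mu_j^{\rm alt}$, draw $z$ from $N\big(\Sigma^-\binom0\theta,\Sigma^-\big)$.

In both modified laws, $\Gamma^-$ has the same distribution and is independent of the pair formed by column $j$ and $z_{(2)}$. The conditional law of $z_{(1)}$ given everything else is also the same in both, and depends only on $(\Gamma^-,z_{(2)})$. It remains to compare the two laws of that pair.

Given $Ge_j$, its $m$ coordinate pairs are independent, and those with $G_{lj}=0$ have the same law in both cases. For $G_{lj}=1$, divide the column entry by $\rho/\sqrt d$. By (8), the two laws are then the first and the last in the list

$$(g+\tau\psi(w),\,w),\qquad(g+\tau w,\,w),\qquad(g,\,w+\tau g),\qquad(g,\,w+a\chi g),$$

where $g,w\sim N(0,1)$ and $\chi\sim{\rm Bernoulli}(q)$ are independent. We compare neighbors in this list.

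The divergence of the first from the second is $\frac12\tau^2E(w-\psi(w))^2\le\frac32\tau^2a^2$.

The second and third are centered Gaussians whose covariance matrices have determinant one. Their divergence is $\tau^4/2\le\tau^2a^2/2$.

For the last two, condition on $g$ and put $x=ag$. With $\tilde\chi$ an independent copy of $\chi$, the chi-square divergence of the fourth from the third is

$$Ee^{x^2(\chi-q)(\tilde\chi-q)}-1=\sum_{k\ge2}\frac{x^{2k}}{k!}\{E(\chi-q)^k\}^2\le q^2\big(e^{x^2}-1-x^2\big).$$

Since $a\le1/4$, its mean is at most $Cq^2a^4=C\tau^2a^2$. This also bounds KL.

The expected number of coordinates with $G_{lj}=1$ is $d$. By (8), each of the three comparisons has total divergence at most $C\epsilon^2$. Pinsker's inequality and the triangle inequality prove (10).

**The machines do not notice the change** Take a valid protocol. Append to its transcript the $m$ bits $1\{-K/\sqrt n\in CI_j\}$, $j\le m$, each sent by the machine that reports the interval.

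Condition on $(\Gamma,z)\sim\mu_0$ and on $(y,\omega)$. In (9), each machine's data are a function of its own block of $X^0$. The extended transcript is therefore a function of $X^0$ with rectangular level sets. Passing from $\mu_0$ to $\mu_j$ only changes the row covariance of $X^0$, from $\Sigma(\Gamma)$ to $\Sigma(\Gamma+\delta_je_j')$.

Write $\delta_j=De_j+\bar\delta$, where

$$D=\frac Kd\,{\rm diag}\{\psi(z_{(2)})\}(G-EG),\qquad\bar\delta=\frac Km\psi(z_{(2)}).$$

On $\mathcal E$ we have $\|D\|_2\le K/(a\epsilon\sqrt d)=O(1/s)$ and $\|\bar\delta\|_2\le K/(a\sqrt m)$. Both are eventually below $1/8$. Apply Lemma 1 to the change by $De_j$. Apply Lemma 6(d), summed over the $n$ rows, to the further change by $\bar\delta$. On $\mathcal E$, the total variation distance between the transcripts, averaged over $j\le m$, is at most

$$2\|D\|_2\sqrt{\frac{B_1+B_2+m}m}+C\sqrt n\,\|\bar\delta\|_2=o(1).$$

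Here we used $B_1+B_2=o(ps^2)$, $s\to\infty$ and $n/p\to0$.

**Conclusion** Under the $j$-th alternative, $\beta_j=-K/\sqrt n$. This point lies in $CI_j$ with probability at least $0.95-C\epsilon-o(1)$. By the three preceding steps, a bound of the same form holds under the null, on average over $j\le m$. Under the null, the event $\mathcal E\cap\{0\in CI_j\}$ has probability at least $0.95-C\epsilon$. Hence

$$\frac1m\sum_{j\le m}E\big[|CI_j|\,1_{\mathcal E}\big]\ge\{0.9-C\epsilon-o(1)\}\frac K{\sqrt n}.$$

Choose $\epsilon$ with $C\epsilon\le0.1$. Then $\liminf\sqrt n\,\mathcal L(B_1,B_2)\ge0.4K$, and $K$ was arbitrary. ■

### B.3 Proof of Theorem 2

Call $(0,I_p,1)$ the null. The model with $\beta=e_j/(2\sqrt n)$, $\Sigma=I_p$ and $\sigma=1$ has divergence $1/8$ from the null, and so is within $1/4$ in total variation. Under the null, $CI_j$ therefore contains both $0$ and $1/(2\sqrt n)$ with probability at least $0.65$. This gives the term $n^{-1/2}$, and it remains to prove the second term.

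**The alternatives** Let $k=s-1$, $N_1=800B_2$ and $N_2=\lfloor m/(kN_1)\rfloor$. Since $L\ge17$,

$$N_2/k\ge e^L/3200\ge e^{L/2}. \tag{11}$$

Among the columns of $X_2$, form $N_1$ disjoint groups, each consisting of $k$ cells of $N_2$ columns. Choose a group uniformly, and then one column uniformly from each of its cells. Let $v\in\mathbb R^m$ equal $k^{-1/2}$ on the chosen columns and zero elsewhere. Put

$$c_0=\min\Big(\frac1{18},\frac{1-1/\kappa}2\Big),\qquad r^2=c_0^2\min\Big(1,\frac{sL}{b+2}\Big),\qquad\alpha^2=c_0^2\frac{sL}n .$$

Fix $j\le m$. Under the alternative $(j,v)$, the variables $y$, $X_1$ and $X_2(I_m-vv')$ have their null joint law. Given these,

$$X_2v\sim N\big(rx_j+\alpha y,\ (1-r^2)I_n\big).$$

Regard $v$ as a vector in $\mathbb R^p$. This law is the model (2) with

$$\Sigma=I_p+r(e_jv'+ve_j')+\alpha^2vv',\qquad\beta=\frac{\alpha(v-re_j)}{1+\alpha^2-r^2},\qquad\sigma^2=\frac{1-r^2}{1+\alpha^2-r^2}.$$

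Since $r,\alpha\le c_0$, Assumptions A1 and A2 hold. For every $v$, we have $\beta_j=-\delta$ with the same $\delta\ge r\alpha/2$.

**One rectangle** The pair $(y,\omega)$ has the same law under all these models. Condition on it, and assume $\|y\|_2^2\le10n$, which has probability at least $0.9$. Let $Q$ be the null law of $X$, and let $\bar P_j$ be the alternative law averaged over $v$.

Take a rectangle $R=\mathcal A\times\mathcal B$ with $Q(R)>0$. Let $f_R$ be the $\phi$-density of $x_j$ under $Q(\cdot\mid R)$, and let $D_R=\int f_R\log f_R\,d\phi$. Put $\Lambda=10(b+2)$ and $f=f_R1\{f_R\le e^\Lambda\}$. Because $x\log x\ge-1$,

$$\int f\,d\phi\ge1-(D_R+1)/\Lambda. \tag{12}$$

Define $h$ as in Lemma 7, with $\mu=\alpha y$. Let $\Phi_i$ be the average of $h(X_2v)$ over the vectors $v$ from group $i$, and let $\bar\Phi=N_1^{-1}\sum_i\Phi_i$. Integrating out $X_1$ and using $f\le f_R$ gives

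$$\bar P_j(R)/Q(R)\ge E_Q[\bar\Phi\mid X_2\in\mathcal B]. \tag{13}$$

Under $Q$, the $\Phi_i$ are independent and nonnegative, with mean $\int f\,d\phi$. The exponent in Lemma 7 satisfies

$$6r^2\Lambda+\tfrac32\alpha^2\|y\|_2^2\le75c_0^2sL\le kL/2.$$

For two independent draws $v,\tilde v$ from one group, $kv'\tilde v$ is binomial with parameters $k$ and $1/N_2$. Lemma 7 with $t=v'\tilde v$, together with (11), gives

$$E_Q\Phi_i^2\le\big(1+e^{L/2}/N_2\big)^k\le e.$$

The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ then implies, for all $\lambda>0$,

$$E_Q\exp\{-\lambda(\bar\Phi-E_Q\bar\Phi)\}\le\exp\{e\lambda^2/(2N_1)\}.$$

Restrict this expectation to $\mathcal B$, apply Jensen's inequality, and optimize over $\lambda$. This shows that $E_Q[\bar\Phi\mid\mathcal B]\ge E_Q\bar\Phi-\sqrt{2e\log\{1/Q(\mathcal B)\}/N_1}$. With (12) and (13),

$$1-\frac{\bar P_j(R)}{Q(R)}\le\frac{D_R+1}\Lambda+\sqrt{\frac{2e}{N_1}\log\frac1{Q(\mathcal B)}}. \tag{14}$$

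**Averaging** Let $\Pi_j$ be the transcript with the bit $1\{-\delta\in CI_j\}$ appended. Its level sets are rectangles. Averaged over these rectangles under $Q$, the quantity $D_R$ equals ${\rm MI}(x_j;\Pi_j)$, and $\log\{1/Q(\mathcal B)\}$ equals ${\rm MI}(X_2;\Pi_j)$. The appended bit adds at most $\log2$ to each.

Given $X_2$, the transcript $\Pi$ has at most $2^{B_1}$ possible values. Independence of the columns under $Q$ therefore gives

$$\sum_{j\le m}{\rm MI}(x_j;\Pi)\le{\rm MI}(X_1;\Pi)\le H(\Pi\mid X_2)\le B_1\log2 .$$

In the same way, ${\rm MI}(X_2;\Pi)\le B_2\log2$.

The total variation distance between the two laws of $\Pi_j$ is $\sum_R\{Q(R)-\bar P_j(R)\}_+$. By (14) and Jensen's inequality, its average over $j\le m$ is at most

$$\frac{b+2}\Lambda+\sqrt{\frac{2e(B_2+1)\log2}{800B_2}}\le0.2 .$$

Removing the restriction on $y$ raises this to at most $0.3$. On average over $j\le m$, the null probability that $CI_j$ contains both $0$ and $-\delta$ is thus at least $0.95-0.3-0.05=0.6$. Finally,

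$$\delta\ge\frac{r\alpha}2\ge\frac{c\,sL}{\sqrt{n\max(b,sL)}}.\qquad■$$

### B.4 Proof of Lemma 2

In Appendices B.4 to B.6 we may assume that $p$ is large, since the probability bounds are otherwise vacuous.

Except in B.5, every transmitted number is clipped to $[-p^3,p^3]$ and rounded to a multiple of $p^{-4}$. This takes $C\log p$ bits. With probability at least $1-C/p$, all entries of $X$ and $y$ are at most $\sqrt p$ in absolute value. On this event, for coefficient vectors of norm at most $2$, nothing is clipped. Rounding then changes each average of a regressor times a residual by at most $p^{-3}$.

Put $\varrho=1-\kappa^{-2}$, so that $\|I_p-\Sigma/\kappa\|_2\le\varrho$. Let $T_1=\lfloor c_1\sqrt{n/(s\log p)}\rfloor$. Take disjoint batches $(X^t,y^t)$ of $n_t=\lfloor n/(6t^2)\rfloor$ rows, for $t\le T_1$. They use at most $n/3$ rows in total. Starting from $\beta^{T_1}=0$, compute for $t=T_1,\dots,1$

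$$\beta^{t-1}=S_{\lambda_t}\Big(\beta^t+\frac{(X^t)'(y^t-X^t\beta^t)}{\kappa n_t}\Big),\qquad\lambda_t=C_1t\sqrt{\frac{\log p}n}.$$

Each machine sends only its contribution to $X^t\beta^t$, and updates its own block.

The argument of $S_{\lambda_t}$ has conditional mean $u=\beta+(I_p-\Sigma/\kappa)(\beta^t-\beta)$. Suppose that $\|\beta^t-\beta\|_2\le1$ and $n_t\ge\log p$. For $C_1$ large, Lemma 4 shows that the argument, including rounding, is within $\lambda_t$ of $u$ in every coordinate, except with probability $2p^{-4}$. Apply the first part of (6) off the support of $\beta$ and the second part on it. This gives

$$\|\beta^{t-1}-\beta\|_2\le\varrho\|\beta^t-\beta\|_2+2\sqrt s\lambda_t .$$

Choose $c_1$ so small that $n_t\ge\log p$ and $2\sqrt s\lambda_t\le1-\varrho$ for all $t\le T_1$. By induction the error stays at most one. Since $\varrho^{T_1}\le C/(T_1+1)$,

$$\|\beta^0-\beta\|_2\le\varrho^{T_1}+2\sqrt s\sum_{t\ge1}\varrho^{t-1}\lambda_t\le C\sqrt{s\log p/n}.$$

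Set $\hat\beta^{\rm init}=S_\lambda(\beta^0)$ with $\lambda=\sqrt{\log p/n}$. This adds at most $\sqrt s\lambda$ to the Euclidean error. Using $|S_\lambda(x)|\le x^2/\lambda$ off the support, we also get

$$\|\hat\beta^{\rm init}-\beta\|_1\le\frac{\|\beta^0-\beta\|_2^2}\lambda+\sqrt s\|\beta^0-\beta\|_2+s\lambda\le Cs\lambda.\qquad■$$

### B.5 Proof of Lemma 3

**Sending the rows** Take $N=\lfloor b/(6+4\sqrt\kappa)\rfloor\le n/10$ fresh rows. The seed supplies independent variables $U_{il}$, uniform on $[-1/2,1/2]$. Let $k_{il}$ be the integer nearest to $X_{il}+U_{il}$, and put $\tilde X_{il}=k_{il}-U_{il}$. Given $X$, the errors $\tilde X_{il}-X_{il}$ are again independent and uniform on $[-1/2,1/2]$ (Schuchman, 1964).

Machine 1 sends its integers in unary code, using $|k_{il}|+2\le|X_{il}|+3$ bits for each. Its sum of squared entries is stochastically at most $\kappa\chi^2_{mN}$, and so is at most $4\kappa mN$ except with probability $e^{-mN/2}$. In that case, the Cauchy-Schwarz inequality bounds the message length by $(3+2\sqrt\kappa)mN\le B_1/2$. A longer message is cut off and counted as a failure. Machine 2 computes its own part of $\tilde X$.

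**The iteration** Let $T=\lfloor\sqrt{N/(8\log p)}\rfloor$. Form batches $\tilde X^t$ of $N_t=\lfloor N/(4t^2)\rfloor\ge\log p$ rows for $1\le t\le T$. Batch $0$ consists of the remaining $N_0\ge N/2$ rows. The matrices

$$\hat\Sigma_t=(\tilde X^t)'\tilde X^t/N_t-I_p/12$$

are independent and unbiased for $\Sigma$. In (5), take $\tau_t=C_2t\varrho^{t-1}\sqrt{\log p/b}$.

The rows of $\tilde X$ are subgaussian with a constant depending only on $\kappa$. Suppose that $\|v_{j,t-1}\|_2\le\varrho^{t-1}$. For $C_2$ large, Lemma 4 gives $\|(\hat\Sigma_t-\Sigma)v_{j,t-1}\|_\infty/\kappa\le\tau_t$, except with conditional probability $2p^{-4}$. By (6),

$$\|v_{j,t}\|_2\le\varrho^t,\qquad v_{j,t}=(I_p-\Sigma/\kappa)v_{j,t-1}+d_{j,t},\qquad\|d_{j,t}\|_\infty\le2\tau_t .$$

By induction and a union bound, this holds for all $j$ and $t$ with probability at least $1-C/p$. Summing over $t$ gives $\Sigma w_j=e_j-v_{j,T}+\sum_td_{j,t}$. Hence

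$$\|w_j\|_2\le\kappa,\qquad\|\Sigma w_j-e_j\|_\infty\le\varrho^T+2\sum_t\tau_t\le C\sqrt{\log p/b}. \tag{15}$$

**The remaining rows** There are $n_*\ge n/2$ unused rows, and they are independent of the $w_j$. With $\hat\Sigma_*=X_*'X_*/n_*$,

$$(MX)_{jl}=w_j'\hat\Sigma_*e_l,\qquad\Omega_{jj}=(n/n_*)\,w_j'\hat\Sigma_*w_j.$$

Define $\hat\Omega_{jj}=(n/n_*)\,w_j'\hat\Sigma_0w_j$. By Lemma 4 and a union bound, replacing $\hat\Sigma_*$ or $\hat\Sigma_0$ by $\Sigma$ changes each of these three quantities by at most $C\sqrt{\log p/b}$, with probability at least $1-C/p$. Together with (15), this proves the upper bounds in the lemma.

For $C_0$ large, (15) gives $e_j'\Sigma w_j\ge1/2$. The Cauchy-Schwarz inequality then gives $w_j'\Sigma w_j\ge1/(4\kappa)$, and so $\Omega_{jj}\ge c$. ■

### B.6 Proof of Theorem 3

Run the procedures of Lemmas 2 and 3. The machines then exchange their contributions to $X_*\hat\beta^{\rm init}$. With $y_*$ the responses in the third part, machine 1 also sends its blocks of $\hat\beta^{\rm init}$ and of

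$$\hat g=X_*'(y_*-X_*\hat\beta^{\rm init})/n_* .$$

Machine 2 reports $\hat\beta_j^c=\hat\beta_j^{\rm init}+w_j'\hat g$, which is (3) up to rounding.

Machine 2 has sent at most $Cn\log p\le B_2$ bits. Machine 1 has sent at most $B_1/2+C(n+m)\log p$ bits. This is at most $B_1$, because $n\le2m$ and $b\ge C_0\log p$.

The matrix $M$ depends only on $(X,\omega)$, so $Z=\sqrt nM\varepsilon$ has the stated conditional law. Since $\|w_j\|_1\le\kappa\sqrt p$, rounding contributes at most $Cp^{-2}$ to $\|\Delta\|_\infty$. By (4) and Lemmas 2 and 3, with probability at least $1-C/p$,

$$\|\Delta\|_\infty\le\sqrt n\,\|MX-I_p\|_{\max}\|\hat\beta^{\rm init}-\beta\|_1+Cp^{-2}\le\frac{Cs\log p}{\sqrt b}.\qquad■$$
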